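# The Minimax Rate of Amortized Semi-Parametric Inference with Finite Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased prior-data fitted networks (PFNs) are known to estimate average treatment effects with error $n^{-1/2}+\varepsilon_\pi\varepsilon_\mu$, where $\varepsilon_\pi$ and $\varepsilon_\mu$ are the errors in the propensity score and the outcome regression. This guarantee assumes a perfectly pretrained network, yet the same rate is available without pretraining. We determine what pretraining adds. Suppose that a method receives $M$ tasks from an arbitrary prior, and that test problems have a $\chi^2$-type mismatch $\Lambda\ge1$ with that prior. We prove that the minimax error has exact order

$$
\frac1{\sqrt n}+\frac{\varepsilon_\pi\varepsilon_\mu}{\sqrt{1+M/\Lambda}}+\varepsilon_\mu\min\Big\{\varepsilon_\pi,\sqrt{\frac{\log\Lambda}{n}}\Big\}.
$$

Pretraining therefore removes the $n^{-1/4}$ requirement on nuisance rates, without smoothness or sparsity assumptions. When the usual product-rate condition fails, root-$n$ estimation is possible exactly if $M\gtrsim\Lambda n\varepsilon_\pi^2\varepsilon_\mu^2$ and $\varepsilon_\mu^2\log\Lambda\lesssim1$. The rate is attained by a new *replay correction*, which makes one pass over the tasks. It also gives efficient inference, and finite-sample confidence intervals whose coverage requires no accuracy from the nuisance learners.

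## 1 Introduction

A PFN is trained on synthetic tasks drawn from a prior and then applied to new datasets without refitting (Müller et al., 2022; Hollmann et al., 2023). PFNs are now used for causal effects and policy values (Balazadeh et al., 2025; Yu et al., 2026). These problems are semi-parametric: the target is a number that depends on unknown functions.

Melnychuk, Javurek and Feuerriegel (2026), henceforth MJF, debias PFNs by correcting either the training labels or the prior. Under regularity conditions, they obtain the error $n^{-1/2}+\varepsilon_\pi\varepsilon_\mu$ for the average treatment effect (ATE). Their result concerns an *idealized* PFN, which in effect has seen infinitely many tasks. Its rate, however, is that of augmented inverse probability weighting (AIPW), which needs nuisance learners but no tasks. Three questions remain.

> ① How accurate can any method be after $M$ pretraining tasks?
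>
> ② Can pretraining remove the second-order bias that influence-function corrections leave behind?
>
> ③ How many tasks does efficient inference require when test problems need not follow the training prior?

We answer them by showing that, for all values of the parameters, the minimax error has order

$$
\rho:=\frac1{\sqrt n}+\frac{\varepsilon_\pi\varepsilon_\mu}{\sqrt{1+M/\Lambda}}+\varepsilon_\mu\min\Big\{\varepsilon_\pi,\sqrt{\frac{\log\Lambda}{n}}\Big\}. \tag{1}
$$

① We prove that no method improves on (1), whatever its architecture, labels or optimizer. With fewer than $\Lambda$ tasks, pretraining cannot improve the worst-case rate. The last term of (1) remains even if the prior is known exactly.

② We introduce the replay correction. It simulates each task's outcomes on the observed covariates and treatments, records the error that the outcome learner makes there, and adjusts the inverse-propensity weights to cancel errors of that kind.

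③ We prove that this correction attains (1) for every prior and every pair of learners. For example, let both nuisance errors be $n^{-\gamma}$ with $0<\gamma<1/4$, and let $\Lambda$ grow at most polynomially. Then order $\Lambda n^{1-4\gamma}$ tasks are necessary and sufficient for root-$n$ error, and any larger order gives efficiency.

Our running examples are (A) a mean under missingness at random, (B) the ATE, and (C) the value of a dynamic treatment regime.

## 2 Related Work

**Statistical properties of PFNs.** Nagler (2023) studies the foundations of PFNs, and Hülskamp et al. (2026) examine their amortization error. Ma, Wang and Samworth (2025) prove optimal regression rates under a $\chi^2$ shift of the prior, for a sufficiently large number of tasks. We measure shift in a similar way and determine the required number for semi-parametric targets. The closest work is MJF, whose label correction builds on Yiu et al. (2025). We take from their experiments the distinction between a training prior and an evaluation prior.

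**Structure-agnostic inference.** Given only black-box nuisance estimates, the rate $n^{-1/2}+\varepsilon_\pi\varepsilon_\mu$ of double machine learning (Chernozhukov et al., 2018) is minimax (Balakrishnan et al., 2026; Jin and Syrgkanis, 2025). This is (1) at $M=0$, and also its limit as $\Lambda\to\infty$. Gu et al. (2026) use access to the learner's function class to obtain a remainder quadratic in its stochastic error, which still calls for $n^{-1/4}$ accuracy. Higher-order influence functions go below that threshold under Hölder smoothness (Liu et al., 2017).

**Ideas that we reuse.** Choosing weights to balance outcome errors is an established method (Zubizarreta, 2015; Athey et al., 2018; Kallus, 2020; Hirshberg and Wager, 2021), also over time (Viviano and Bradic, 2021). For a *known* prior, the gain from averaging over the truth appears in average-case integration (Wasilkowski, 1994) and in the Doob-type theorem of Ritov et al. (2014). Sampling functions from a prior is related to random features (Bach, 2017).

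Our update is a variant of passive-aggressive regression (Crammer et al., 2006), followed by an online-to-batch conversion (Cesa-Bianchi et al., 2004). Our interval uses the exchangeability argument of conformal prediction (Vovk et al., 2005). The lower bounds build on fine random perturbations (Robins et al., 2009) and moment matching (Lepski et al., 1999). To our knowledge, the replay of a black-box learner, the lower bound in $M$, and the rate (1) are new.

## 3 Preliminaries

**Notation.** The dataset $\mathcal D_n$ has $n=2k$ observations and empirical mean operator $P_n$. Constants in $\lesssim$ and $\asymp$ depend only on the overlap constant $\kappa$ and, where present, a failure probability $\delta$. All spaces are standard Borel and all maps are measurable.

**Problem setup.** An observation is $Z=(X,A,Y)\in\mathcal X\times\{0,1\}\times[0,1]$. We write its law as $P=(g,o)$. The *design* $g$ is the law of $(X,A)$, and the *outcome mechanism* $o$ is the kernel of $Y$ given $(X,A)$. Let

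$$
\pi_a(x)=P(A=a\mid X=x)\ge\kappa,\qquad \mu_a(x)=\mathbb E[Y\mid X=x,A=a].
$$

For known functions $c_0,c_1$ with $|c_a|\le1$, the target and its efficient influence function are

$$
\psi(P)=\mathbb E\sum_a c_a(X)\mu_a(X),\qquad
\phi_P(Z)=\sum_a c_a(X)\mu_a(X)+\frac{c_A(X)}{\pi_A(X)}\{Y-\mu_A(X)\}-\psi(P).
$$

**Inferential targets.**

*Example A (Mean under missingness at random).* Take $c_1=1$ and $c_0=0$, and record $Y=0$ when $A=0$.

*Example B (ATE).* Take $c_1=1$ and $c_0=-1$.

*Example C (Dynamic regimes).* This version with several treatment stages is treated in Appendix B.

**Finite pretraining.** Tasks $P^1,\dots,P^M$ are drawn independently from a *training prior* $\Pi$, whose outcome marginal is $\Pi_o$. Independently, $P_0=(g_0,o_0)$ is drawn from an *evaluation prior* $\check\Pi$, and $\mathcal D_n\sim P_0^{\otimes n}$. Probabilities refer to this whole experiment, and $\psi_0=\psi(P_0)$.

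Two learners are supplied. From $k$ pairs $(X_i,A_i)$, the first returns $\hat\pi_1=1-\hat\pi_0\in[\kappa,1-\kappa]$. From $k$ full observations, the second returns $\hat\mu_0,\hat\mu_1\in[0,1]$. They may be predictive PFNs or any other algorithms. Their accuracy on data from $P_0$ is described by $\varepsilon_\pi,\varepsilon_\mu\in(0,1]$:

$$
\mathbb E\|\hat\pi_1-\pi_1\|_{L_2(P_0)}^2\le\varepsilon_\pi^2,\qquad
\mathbb E\sum_a\|\hat\mu_a-\mu_a\|_{L_2(P_0)}^2\le\varepsilon_\mu^2. \tag{2}
$$

The constant learners $1/2$ always satisfy (2) with $\varepsilon_\pi=\varepsilon_\mu=1$.

**Definition 1 ($M$-task estimator).** An $M$-task estimator is any randomized function of $\mathcal D_n$, the learners, and the complete descriptions of $P^1,\dots,P^M$. It has no other access to the priors.

This covers every network trained on any number of datasets simulated from the $M$ tasks, with or without the corrections of MJF.

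**Definition 2 (Prior mismatch).** Let $U=(X_i,A_i)_{i\le n}$, and let $L(\cdot\mid U)$ be the density of the conditional law of $o_0$ given $U$ with respect to $\Pi_o$. Put $\lambda(U)=\|L(\cdot\mid U)\|_{L_2(\Pi_o)}$, with value $\infty$ if there is no density. The mismatch is

$$
\Lambda_n=\{\mathbb E\lambda(U)\}^2\ge1 .
$$

The logarithm of $\Lambda_n$ is an order-two information measure in the sense of Sibson (1969). It accounts both for a shift of the outcome prior and for dependence between treatment assignment and the outcome mechanism.

**Remark 1 (Bounds on the mismatch).**

- (a) For every law $Q$ on the range of $U$, we have $\Lambda_n\le1+\chi^2(\mathrm{Law}(U,o_0)\,\|\,Q\otimes\Pi_o)$.
- (b) If $g$ and $o$ are independent under $\Pi$, then $\Lambda_n\le1+\chi^2(\check\Pi\,\|\,\Pi)$.
- (c) If $\check\Pi(do\mid g)\le N\,\Pi_o(do)$, then $\Lambda_n\le N$.

For instance, (c) applies if $\check\Pi=\Pi$ and $g,o$ are independent given a hyperparameter that is uniform on $N$ values.

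**Definition 3 (Minimax error).** An *instance* consists of two priors and two learners that satisfy (2) and $\Lambda_n\le\Lambda$. The minimax error $\mathfrak R$ is the infimum of those $x$ for which some $M$-task estimator has $\mathbb P(|\hat\psi-\psi_0|>x)\le1/10$ on every instance.

## 4 Semi-Parametric Inference with Finite Pretraining

The three subsections address questions ①–③ in turn. Proofs are in Appendix A.

### 4.1 Limits of Pretraining

Throughout this subsection, the target is that of Example A or B, $\mathcal X=[0,1]$ and $\kappa\le1/3$.

**Theorem 1 (Lower bound).** For all $n$, $M\ge0$, $\Lambda\in[1,\infty)$ and $\varepsilon_\pi,\varepsilon_\mu\in(0,1]$, we have $\mathfrak R\gtrsim\rho$. This holds even among instances with $\check\Pi=\Pi$.

**Interpretation.** Take $\Lambda=1$, and suppose both nuisance functions depend on a hidden feature vector whose dimension is a multiple of $M$. The tasks reveal only some of its directions. In the remaining directions, a new propensity score and a new regression have a chance correlation of order $M^{-1/2}$. This correlation confounds the target, and the data do not reveal its sign.

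The bound is essentially unchanged if mismatch is measured by the ordinary $\chi^2$ divergence between the priors.

**Proposition 1 (Ordinary prior shift).** Restrict to instances in which $g$ and $o$ are independent under $\Pi$ and $1+\chi^2(\check\Pi\,\|\,\Pi)\le\Lambda$. The first two terms of (1) remain lower bounds. If $\varepsilon_\mu\le\varepsilon_\pi$, so does the third after division by $\log^2(e+K)$, where $K=\min\{\log\Lambda,n\varepsilon_\pi^2\}$.

The next result shows that a method must be able to evaluate its tasks at the test covariates in order to benefit from them for arbitrary priors.

**Proposition 2 (Simulated datasets alone).** Suppose a method sees its tasks only through the labels $\psi(P^l)$ and at most $R$ requests made before $\mathcal D_n$ is observed. Each request returns one sample from a task, or its nuisance functions at one point. For all finite $M$ and $R$, the minimax error of such methods has order $n^{-1/2}+\varepsilon_\pi\varepsilon_\mu$, even when $\Lambda=1$.

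Standard and label-corrected pretraining have this form. Any gain they make must therefore come from an architecture suited to the prior, as in Corollary 1 below.

### 4.2 Debiasing Strategy

Split the data into halves, and let $I$ be one of them. Give $\mathbb R^I$ the inner product $\langle u,v\rangle=k^{-1}\sum_{i\in I}u_iv_i$ and the associated norm. For weights $w\in\mathbb R^I$ and a pair of functions $r=(r_0,r_1)$, define the *imbalance* and the *size* of $r$ by

$$
B(w,r)=\frac1k\sum_{i\in I}\Big\{w_i\,r_{A_i}(X_i)-\sum_a c_a(X_i)r_a(X_i)\Big\},\qquad
s(r)^2=\frac1k\sum_{i\in I}\sum_a r_a(X_i)^2 .
$$

Put $b(w,r)=B(w,r)/s(r)$ and $z(r)=(r_{A_i}(X_i))_{i\in I}/s(r)$, both zero if $s(r)=0$.

> **Replay correction.** Choose $t\ge0$. Let $\tau=\sqrt{t/(\kappa^2k)}$ and $T_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$.
>
> 1. Fit $\hat\pi,\hat\mu$ on $I^c$. Set $w_i^0=c_{A_i}(X_i)/\hat\pi_{A_i}(X_i)$ for $i\in I$.
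> 2. For $l=1,\dots,M$, keep the observed $(X_i,A_i)_{i\in I^c}$ and draw new outcomes from task $l$. Fit the outcome learner to them, obtaining $\hat\mu^l$. With $\mu^l$ the task's regression and $r^l=\mu^l-\hat\mu^l$, set
> $$w^l=\operatorname{clip}\big\{w^{l-1}-T_\tau\big(b(w^{l-1},r^l)\big)\,z(r^l)\big\},$$
> where each coordinate is clipped to $[-1/\kappa,1/\kappa]$.
> 3. Let $\bar w=(M+1)^{-1}\sum_{l=0}^Mw^l$. For $i\in I$, form
> $$\hat m_i=\sum_a c_a(X_i)\hat\mu_a(X_i)+\bar w_i\{Y_i-\hat\mu_{A_i}(X_i)\}.$$
>
> Repeat with the halves exchanged. Return the mean $\hat\psi$ and the empirical variance $\hat V$ of $\hat m_1,\dots,\hat m_n$.

**Construction.** For $M=0$ this is cross-fitted AIPW. Each task adds two calls to the outcome learner and $O(n)$ other operations and task evaluations. No posterior is computed.

**Interpretation.** The bias of a weighted AIPW estimator is the imbalance of the real error $\mu-\hat\mu$. That error is unknown, but when $\Lambda=1$ it has the same conditional law given $U$ as each replayed error. The weights never use the real outcomes, so the real error is a fresh test case for them. The tolerance $\tau$ ignores imbalances that the true weights would also show by chance. This is why $\Lambda$ enters the last term of (1) only through its logarithm.

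### 4.3 Statistical Properties

Write $\mathrm{Rem}=\hat\psi-\psi_0-P_n\phi_{P_0}$.

**Theorem 2 (Error of the replay correction).** On every instance, each of the following holds with probability at least $1-\delta$.

(a) With $t=\log(M+1)$, and for any $\Lambda\in[1,\infty]$,

$$
|\mathrm{Rem}|\lesssim\frac{\varepsilon_\pi\varepsilon_\mu}{\sqrt{1+M/\Lambda}}+\frac{\varepsilon_\pi+\varepsilon_\mu\sqrt{\log(M+2)}}{\sqrt n}+\frac1n .
$$

(b) With $t=\log\Lambda<\infty$, and using only the first $\min\{M,\lfloor n\Lambda\varepsilon_\pi^2\rfloor\}$ tasks,

$$
|\mathrm{Rem}|\lesssim\frac{\varepsilon_\pi\varepsilon_\mu}{\sqrt{1+M/\Lambda}}+\frac{\varepsilon_\pi+\varepsilon_\mu}{\sqrt n}+\varepsilon_\mu\min\Big\{\varepsilon_\pi,\sqrt{\frac{\log\Lambda}n}\Big\}.
$$

Version (a) needs no knowledge of $\Lambda$, $\varepsilon_\pi$ or $\varepsilon_\mu$. Whenever $\varepsilon_\mu^2\log(M+2)\lesssim1$, it attains (1), and it keeps the AIPW rate even if the prior is entirely wrong ($\Lambda=\infty$).

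**Remark 2 (Fixed truths).** Fix any design $g$. Consider the outcome mechanisms $o$ for which (2) holds at $P_0=(g,o)$ but the bound of Theorem 2 fails with probability greater than $\delta$. This set has $\Pi_o$-mass less than $1/\Lambda$. Otherwise, conditioning $\Pi_o$ on it would contradict the theorem, by Remark 1(c).

**Theorem 3 (Uncertainty quantification).**

(a) *Efficiency.* Consider a sequence of instances with $V_0:=P_0\phi_{P_0}^2$ bounded away from zero. Suppose the bound of Theorem 2 for the version used is $o(n^{-1/2})$. Then $\sqrt{n/\hat V}(\hat\psi-\psi_0)\rightsquigarrow\mathcal N(0,1)$, and the output distribution $\mathcal N(\hat\psi,\hat V/n)$ has the Bernstein–von Mises limit:

$$
d_{\mathrm{TV}}\big[\mathcal N(\hat\psi,\hat V/n),\ \mathcal N(\psi_0+P_n\phi_{P_0},V_0/n)\big]\to0\quad\text{in probability}.
$$

(b) *Finite-sample coverage.* Run the correction with $t=\log\Lambda$ and all $M$ tasks. Replay $M'=\lceil16\Lambda/\delta^2\rceil$ further tasks without updating the weights. Let $\hat B$ and $\hat s$ be the largest values of $|B(\bar w,r)|$ and $s(r)$ over these tasks and both halves. If $\Lambda_n\le\Lambda$, then for arbitrary learners

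$$
\mathbb P\Big(|\hat\psi-\psi_0|\le\hat B+\kappa^{-1}\sqrt{3\log(4/\delta)/n}\Big)\ge1-\delta .
$$

If (2) also holds, then with probability at least $1-\delta$,

$$
\hat B\lesssim\hat s\,\Big\{\varepsilon_\pi\sqrt{\Lambda/(M+1)}+\sqrt{\log(e\Lambda)/n}\Big\}.
$$

Part (b) remains valid when the second-order remainder dominates, a regime in which MJF obtain rates but no coverage statement.

**Theorem 4 (Rate optimality).** In the setting of Theorem 1, $\mathfrak R\asymp\rho$. In particular, if $n\varepsilon_\pi^2\varepsilon_\mu^2\to\infty$, then $\mathfrak R=O(n^{-1/2})$ if and only if

$$
\Lambda n\varepsilon_\pi^2\varepsilon_\mu^2=O(M)\qquad\text{and}\qquad\varepsilon_\mu^2\log\Lambda=O(1).
$$

With constant learners and $\Lambda=1$, the minimax error has order $n^{-1/2}+(M+1)^{-1/2}$. Thus $n$ tasks give root-$n$ error for every prior with independent design and outcome mechanism, even if neither nuisance function can be learned. This has a consequence for ordinary training on labelled datasets.

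**Corollary 1 (Networks of polynomial size).** Let $\check\Pi=\Pi$, with $g$ and $o$ independent. Suppose all regressions under $\Pi$ are computed by one ReLU architecture with $S$ weights. There is a family $\{\hat\psi_\theta:\theta\in\mathbb R^{nS}\}$, depending on $\Pi$ only through this architecture, and a constant $C=C(\kappa,\delta)$ with the following property. Choose $\theta$ to minimize the number of errors exceeding $C/\sqrt n$ on $O(n^3S^2)$ independent training pairs $(\mathcal D_n,\psi(P))$. Then $|\hat\psi_\theta-\psi_0|\le C/\sqrt n$ with probability at least $1-\delta$.

## 5 Discussion

**Limitations.** The lower bound is a worst case over priors, and a prior with known structure may need fewer tasks. Unlike the corrections of MJF, replay requires computation at test time. We do not show that gradient descent on a standard transformer attains (1). The interval in Theorem 3(b) requires a bound on $\Lambda_n$, which acts as a sensitivity parameter. Targets whose coefficients $c_a$ depend on the unknown propensity score are not covered.

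**Conclusion.** The product rate $\varepsilon_\pi\varepsilon_\mu$ is optimal in the absence of useful pretraining. With $M$ tasks it is divided by $\sqrt{1+M/\Lambda}$, until the error reaches either the parametric rate or the limit set by prior mismatch.

## References

- Athey, Imbens and Wager (2018). Approximate residual balancing. *J. R. Stat. Soc. B* 80.
- Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Balakrishnan, Kennedy and Wasserman (2026). The fundamental limits of structure-agnostic functional estimation. *Statist. Sci.* 41.
- Balazadeh et al. (2025). CausalPFN: Amortized causal effect estimation via in-context learning. *NeurIPS*.
- Cesa-Bianchi, Conconi and Gentile (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory* 50.
- Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
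- Crammer, Dekel, Keshet, Shalev-Shwartz and Singer (2006). Online passive-aggressive algorithms. *JMLR* 7.
- Goldberg and Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.
- Gu, Yin, Cai and Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hirshberg and Wager (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- Hollmann, Müller, Eggensperger and Hutter (2023). TabPFN. *ICLR*.
- Hülskamp, Kobialka, Sommer, Nagler and Rügamer (2026). How well do prior-data fitted networks amortize Bayesian inference? arXiv:2610.13764.
- Jin and Syrgkanis (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*.
- Kallus (2020). Generalized optimal matching methods for causal inference. *JMLR* 21.
- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.
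- Liu, Mukherjee, Newey and Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
- Ma, Wang and Samworth (2025). Optimal in-context adaptivity and distributional robustness of transformers. arXiv:2510.23254.
- Melnychuk, Javurek and Feuerriegel (2026). Debiased prior-data fitted networks for amortized Bayesian semi-parametric inference. arXiv:2610.28314.
- Müller, Hollmann, Pineda Arango, Grabocka and Hutter (2022). Transformers can do Bayesian inference. *ICLR*.
- Nagler (2023). Statistical foundations of prior-data fitted networks. *ICML*.
- Ritov, Bickel, Gamst and Kleijn (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.* 29.
- Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Sibson (1969). Information radius. *Z. Wahrsch. Verw. Gebiete* 14.
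- Viviano and Bradic (2021). Dynamic covariate balancing. arXiv:2103.01280.
- Vovk, Gammerman and Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- Wasilkowski (1994). Integration and approximation of multivariate functions: Average case complexity with isotropic Wiener measure. *J. Approx. Theory* 77.
- Yiu, Fong, Holmes and Rousseau (2025). Semiparametric posterior corrections. *J. R. Stat. Soc. B* 87.
- Yu, Li and Zhou (2026). Prior-data fitted networks for in-context off-policy evaluation. arXiv:2610.34035.
- Zubizarreta (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

## Appendix A: Theoretical Results

### A.1 Proof of Remark 1

For (a), we may assume that $q=d\,\mathrm{Law}(U)/dQ$ exists. The right-hand side then equals $\int q^2\lambda^2\,dQ\ge(\int q\lambda\,dQ)^2=\Lambda_n$. Part (b) follows from (a) and data processing, with $Q$ the law of $U$ under $\Pi$.

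For (c), $U$ and $o_0$ are independent given $g_0$. The law of $o_0$ given $U$ is therefore a mixture of laws bounded by $N\Pi_o$. Hence $L\le N$ and $\int L^2\,d\Pi_o\le N$. ∎

### A.2 Proof of Theorem 1

We use Le Cam's two-point bound in the following form. Let $\omega$ be a uniform sign. Suppose the estimator's input has laws within total variation $v$ under $\omega=\pm1$, and $|\psi_+-\psi_-|\ge2\Delta$. Then

$$
\mathbb P(|\hat\psi-\psi_\omega|\ge\Delta)\ge(1-v)/2. \tag{3}
$$

In all constructions, $Y$ is binary and $\mu_0=\hat\mu_0=0$, so the targets of Examples A and B coincide. It suffices to bound each term of (1) separately.

**Step 1: The parametric term.** Let $\pi_1=1/2$ and $\mu_1(x)=\mathbf 1\{x>1/2\}$, and let the learners return these functions. Let $X$ be uniform on each half of $[0,1]$, with mass $1/2+\omega/(8\sqrt n)$ on the upper half. Take $\Pi=\check\Pi$ uniform on these two laws, so that $\Lambda_n=1$.

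The tasks are independent of $\omega$, and Pinsker's inequality gives $v\le1/2$. By (3), $\mathfrak R\ge1/(8\sqrt n)$.

**Step 2: A family of laws.** Divide $[0,1]$ into $m$ equal cells. For $\sigma\in[-1,1]^m$, let $F_\sigma$ equal $\sigma_j$ on the left half of cell $j$ and $-\sigma_j$ on its right half. Let $0\le\eta\le\varepsilon_\pi/2$ and $\beta=\varepsilon_\mu/2$. Define $P_{\sigma,\sigma'}$ by

$$
g(x,1)=\tfrac12,\qquad g(x,0)=\tfrac12\{1+\eta F_\sigma(x)\},\qquad \mu_1(x)=\tfrac12+\beta F_{\sigma'}(x).
$$

Then $\pi_1=1/(2+\eta F_\sigma)\in[1/3,2/3]$, and the learners $\hat\pi_1=\hat\mu_1=1/2$ satisfy (2). Direct integration gives

$$
\psi(P_{\sigma,\sigma'})=\frac12+\frac{\eta\beta}{2m}\sum_{j=1}^m\sigma_j\sigma'_j. \tag{4}
$$

Every cell has probability $1/m$. Hence two observations share a cell with probability at most $n^2/m$. The likelihood of a single observation in cell $j$ involves only $\sigma_j$ if $A=0$, and only $\sigma_j'$ if $A=1$.

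**Step 3: The last term.** Set $\eta=\frac12\min\{\varepsilon_\pi,\sqrt{\log\Lambda/n}\}$. Let $\Pi=\check\Pi$ be the law of $P_{\omega\sigma,\sigma}$, where $\omega,\sigma_1,\dots,\sigma_m$ are independent uniform signs.

Let $Q$ be uniform on $([0,1]\times\{0,1\})^n$. Given $(\omega,\sigma)$, the density of $U$ with respect to $Q$ has second moment $(1+\eta^2/2)^n\le\Lambda$. Convexity and Remark 1(a) give $\Lambda_n\le\Lambda$.

On datasets with no shared cell, the likelihood averaged over $\sigma$ does not depend on $\omega$. The tasks are independent of $(P_0,\mathcal D_n)$, so $v\le n^2/m$. By (4), $\psi_0=1/2+\omega\eta\beta/2$. Taking $m$ large in (3) yields $\mathfrak R\ge\eta\beta/2$.

**Step 4: The pretraining term.** Set $\eta=\varepsilon_\pi/2$, $N=\lfloor\Lambda\rfloor$, $h=\lceil20M/N\rceil+1$ and $d=2h$. Draw independent features $\xi_j^J\sim\mathcal N(0,I_d)$, for cells $j\le m$ and indices $J\le N$. For a unit vector $u$, put

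$$
\sigma^J(u)=\big(\sin\langle u,\xi_j^J\rangle\big)_{j\le m},
$$

with the Euclidean inner product. Given the features, let $\Pi=\check\Pi$ be the law of $P_{\sigma^J(u),\sigma^J(v)}$, where $J$ is uniform and $u,v$ are independent and uniform on the sphere. Remark 1(c) gives $\Lambda_n\le N$. We bound the failure probability averaged over the features, which implies the same bound for some fixed choice of them.

Let $(J,u,v)$ now denote the parameters of $P_0$. Each task has two vectors. The expected number of task vectors with index $J$ is $2M/N$, so with probability at least $0.9$ there are at most $h$ of them. Call this event $E_1$. On $E_1$, choose an $h$-dimensional subspace $W$ containing these vectors, as a function of them alone. Off $E_1$, let $W$ be a fixed $h$-dimensional subspace.

Reflections preserve the uniform law on the sphere. We may therefore generate

$$
v=v'_W+\omega v'_\perp ,
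$$

where $v'$ is uniform on the sphere, $\omega$ is an independent uniform sign, and the subscripts denote projections on $W$ and $W^\perp$.

Reveal to the estimator the following information $\mathcal I$:

- the indices and vectors of all tasks, together with $J$, $u$ and $v'$;
- all features whose index is not $J$;
- the projections on $W$ of all features whose index is $J$.

On $E_1$, this determines every task. Given $\mathcal I$, the sign $\omega$ is uniform, and the components $\xi^J_{j,\perp}$ are independent standard Gaussians on $W^\perp$, independent of $\omega$.

*The sign is hidden.* For a dataset with no shared cell, each likelihood factor involves a different $\xi^J_{j,\perp}$. A factor with $A=0$ does not involve $\omega$. A factor with $A=1$ involves $(\omega,\xi^J_{j,\perp})$ only through $\omega\xi^J_{j,\perp}$. By symmetry, the integrated likelihood is free of $\omega$. Thus, given $\mathcal I$, the two laws of $\mathcal D_n$ are within total variation $n^2/m$.

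*The sign moves the target.* For unit vectors, $\mathbb E[\sin\langle u,\xi\rangle\sin\langle v,\xi\rangle]=e^{-1}\sinh\langle u,v\rangle$. Define

$$
\psi_\omega=\frac12+\frac{\eta\beta}{2e}\sinh\big(\langle u,v'_W\rangle+\omega\langle u,v'_\perp\rangle\big).
$$

By (4), $\mathbb E(\psi_0-\psi_\omega)^2\le(\eta\beta)^2/(4m)$. Since $\sinh'\ge1$, we also have $|\psi_+-\psi_-|\ge\eta\beta\,|\langle u,v'_\perp\rangle|/e$.

Because $\dim W=\dim W^\perp$, the event $|v'_\perp|^2\ge1/2$ has probability $1/2$. A fixed coordinate of $u$ exceeds $1/(100\sqrt d)$ in absolute value with probability at least $0.9$. To see this, write $u=G/|G|$ for a standard Gaussian $G$. Each of the events $|G_1|<0.05$ and $|G|^2>20d$ has probability at most $0.05$. By independence, the $\mathcal I$-measurable event

$$
E_1\cap\big\{|\langle u,v'_\perp\rangle|\ge1/(200\sqrt d)\big\}
$$

has probability at least $0.9\cdot0.5\cdot0.9>0.4$.

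On this event, apply (3) conditionally on $\mathcal I$, with $\Delta=\eta\beta/(400e\sqrt d)$. Together with Chebyshev's inequality, this gives

$$
\mathbb P(|\hat\psi-\psi_0|\ge\Delta/2)\ge0.2\Big(1-\frac{n^2}m\Big)-\frac{(\eta\beta)^2}{m\Delta^2}.
$$

The right-hand side exceeds $1/10$ for large $m$. Since $d\le80M/\Lambda+4$, we conclude that $\mathfrak R\gtrsim\varepsilon_\pi\varepsilon_\mu/\sqrt{1+M/\Lambda}$. ∎

### A.3 Proof of Proposition 1

Step 1 above already satisfies the restriction. In Step 4, let $\Pi$ draw separate indices for the design and the outcome mechanism, and leave $\check\Pi$ unchanged. Then $d\check\Pi/d\Pi\le N$. The expected number of task vectors with index $J$ is still $2M/N$, so the same proof applies.

The third term of (1) equals $\varepsilon_\mu\sqrt{K/n}$. For bounded $K$ it is covered by Step 1, so assume that $K$ exceeds a large absolute constant. Put

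$$
m=\lfloor n\varepsilon_\pi^2\rfloor,\qquad \zeta^2=\frac K{8m}\le\frac14,\qquad q=\lceil\log K\rceil,\qquad \beta=\frac{\varepsilon_\mu}{2\varepsilon_\pi}.
$$

A polynomial $p$ of degree at most $q$ satisfies $|p'(0)|\le2q^2\sup_{[0,1]}|p|$, by Markov's inequality for polynomials. Hence $x$ is at uniform distance at least $1/(2q^2)$ from the span of $x^2,\dots,x^q$. By Hahn–Banach and Riesz representation, there are a probability $\nu$ on $[0,1]$ and a function $|H|\le1$ such that

$$
\int xH\,d\nu\ge\frac1{2q^2},\qquad \int x^iH\,d\nu=0\quad(2\le i\le q).
$$

Take $m$ disjoint intervals of length $1/n$. On the left half of interval $j$, let the covariate density be $f_j$, the propensity score be $p_j$, and the regression be $1/2+\beta\sigma_j$. On the right half, let the density be $2-f_j$. All remaining densities equal $1$, and all remaining propensities and regressions equal $1/2$.

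Under $\Pi$, the parameters are independent: $f_j\sim\nu$, $p_j$ is uniform on $\{1/3,2/3\}$, and $\sigma_j$ is a uniform sign. The constant learners satisfy (2).

Define $e(1/3)=1$ and $e(2/3)=-1/2$, so that $\mathbb E[e(p_j)p_j]=0$ and $\mathbb E\,e(p_j)=1/4$. Let

$$
\frac{d\check\Pi_\pm}{d\Pi}=\prod_{j\le m}\{1\pm\zeta H(f_j)e(p_j)\sigma_j\}.
$$

Then $1+\chi^2(\check\Pi_\pm\|\Pi)\le(1+\zeta^2)^m\le\Lambda$.

The target is $\frac12+\frac\beta{2n}\sum_jf_j\sigma_j$. Under $\check\Pi_\pm$ it has mean $1/2\pm\Delta$, where

$$
\Delta\ge\frac{\beta m\zeta}{16nq^2}\gtrsim\frac{\varepsilon_\mu}{q^2}\sqrt{\frac Kn}.
$$

Its standard deviation is at most $\beta\sqrt m/(2n)$, which is $o(\Delta)$ as $K\to\infty$.

Each interval has mass $1/n$ for all parameter values. Condition on which interval, if any, contains each observation. The data in different intervals are then independent. Consider an interval with $N_j\le q$ observations, of which $i$ lie in its left half. Its likelihood is proportional to $f_j^i(2-f_j)^{N_j-i}\Psi(p_j,\sigma_j)$ for some function $\Psi$. The difference between its two mixtures is proportional to

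$$
\mathbb E_\Pi\big[H(f_j)f_j^i(2-f_j)^{N_j-i}\big]\cdot\mathbb E_\Pi\big[e(p_j)\sigma_j\Psi(p_j,\sigma_j)\big].
$$

If $i\ge2$, the first factor vanishes. If $i\le1$, then $\Psi$ is $1$, $1-p_j$ or $p_j(1/2\pm\beta\sigma_j)$, and the second factor vanishes.

An interval has more than $q$ observations with probability at most $1/(q+1)!$. By data processing, it then contributes at most the Kullback–Leibler divergence between its two priors, which is at most $8\zeta^2$. The total divergence is therefore at most $K/(q+1)!$, which tends to zero. For large $K$, (3) and Chebyshev's inequality give an error of at least $\Delta/2$ with probability above $1/10$ under one of $\check\Pi_\pm$. ∎

### A.4 Proof of Proposition 2

Use the family of Step 2 with $\eta=\varepsilon_\pi/2$. Draw a uniform sign vector $\sigma$ once, and let $\Pi=\check\Pi$ be uniform on the two laws $P_{\sigma,\omega\sigma}$. For each $\sigma$ the design is deterministic, so $\Lambda_n=1$.

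Reveal the sign $\omega$ of every task, which determines its label. Each request can then be answered by reading one coordinate of $\sigma$. Given the answers, the unread coordinates remain independent uniform signs.

Except with probability $(n^2+nR)/m$, the test observations lie in distinct unread cells. On that event their averaged likelihood is free of the test sign. By (3) and (4), with $m$ large, the minimax error is at least $\eta\beta/2$. Step 1 supplies the term $n^{-1/2}$, and Theorem 2 with $M=0$ gives the matching upper bound. ∎

### A.5 Proof of Theorem 2

Fix a half $I$. Let $\alpha_i=c_{A_i}(X_i)/\pi_{A_i}(X_i)$ be the true weights, and let $r^0=\mu-\hat\mu$ be the real error. Let $\mathcal G$ be generated by $U$, the tasks and the simulation seeds. The weights $\bar w$ are $\mathcal G$-measurable. Given $U$, the replayed errors are independent with a common law $\nu_U$. Define

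$$
\ell(w,r)=(|b(w,r)|-\tau)_+^2,\qquad \bar\ell(w)=\int\ell(w,r)\,\nu_U(dr).
$$

Both are convex in $w$.

**Lemma 1.** If $r$ is the real error or a replayed error, then

$$
\mathbb E\,b(\alpha,r)^2\le\frac2{\kappa^2k},\qquad \mathbb E\,\ell(\alpha,r)\le\frac{2e^{-t}}{\kappa^2k}.
$$

*Proof.* Condition on $P_0$, all covariates, the observations in $I^c$, the tasks and the seeds. This fixes $r$ and $s(r)$, and leaves the treatments in $I$ independent with their true probabilities. The summands of $B(\alpha,r)$ are centered, and the squared range of the $i$th is at most $2\kappa^{-2}\sum_ar_a(X_i)^2$. Hoeffding's inequality gives $\mathbb P(|b(\alpha,r)|>x)\le2e^{-\kappa^2kx^2}$. Therefore

$$
\mathbb E\,\ell(\alpha,r)\le\int_0^\infty4y\,e^{-\kappa^2k(\tau^2+y^2)}\,dy=\frac{2e^{-t}}{\kappa^2k}.
$$

The case $t=0$ is the first claim. ∎

**Lemma 2.** We have

$$
\mathbb E\,\bar\ell(\bar w)\lesssim\frac{\varepsilon_\pi^2}{M+1}+\frac{e^{-t}}n,\qquad
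\mathbb E\|\bar w-\alpha\|^2\lesssim\varepsilon_\pi^2+\frac{Me^{-t}}n .
$$

*Proof.* Consider step $l$. Write $b=b(w^{l-1},r^l)$, $b^*=b(\alpha,r^l)$, $T=T_\tau(b)$ and $T^*=|T_\tau(b^*)|$. Then $\langle w^{l-1}-\alpha,z(r^l)\rangle=b-b^*$ and $\|z(r^l)\|\le1$. Moreover, $Tb=|T|(|T|+\tau)$ and $|b^*|\le\tau+T^*$, so

$$
T(b-b^*)\ge T^2-|T|T^* .
$$

Clipping is a projection onto a convex set containing $\alpha$. Hence

$$
\begin{aligned}
\|w^l-\alpha\|^2&\le\|w^{l-1}-\alpha\|^2-2T(b-b^*)+T^2\\
&\le\|w^{l-1}-\alpha\|^2-T^2+2|T|T^*\\
&\le\|w^{l-1}-\alpha\|^2-\tfrac12\ell(w^{l-1},r^l)+2\ell(\alpha,r^l).
\end{aligned} \tag{5}
$$

By (2) and sample splitting, $\mathbb E\|w^0-\alpha\|^2\le\kappa^{-4}\varepsilon_\pi^2$. Since task $l$ is fresh, $\mathbb E\,\ell(w^{l-1},r^l)=\mathbb E\,\bar\ell(w^{l-1})$.

Introduce one additional task for the analysis and sum (5) over $l\le M+1$. Lemma 1 and convexity of $\bar\ell$ give the first claim. For the second, drop the negative term in (5), sum up to each $l\le M$, and use convexity of the squared norm. ∎

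**Lemma 3.** For every nonnegative $\mathcal G$-measurable random function $f$, almost surely on $\{\lambda(U)<\infty\}$,

$$
\mathbb E[f(r^0)\mid\mathcal G]\le\lambda(U)\Big(\int f^2\,d\nu_U\Big)^{1/2}.
$$

*Proof.* The tasks and seeds are independent of $(P_0,\mathcal D_n)$. Given $\mathcal G$, the pair $(o_0,(Y_i)_{i\in I^c})$ therefore has law

$$
L(o\mid U)\,\Pi_o(do)\prod_{i\in I^c}o(dy_i\mid X_i,A_i).
$$

A fresh replayed pair has the same law without the factor $L$. In both cases the error is the same function of $U$ and the pair. Apply the Cauchy–Schwarz inequality. ∎

**Completion of the proof.** Substituting $\hat\mu=\mu-r^0$ gives

$$
\frac1k\sum_{i\in I}\{\hat m_i-\psi_0-\phi_{P_0}(Z_i)\}=\Xi+B(\bar w,r^0),\qquad
\Xi=\frac1k\sum_{i\in I}(\bar w_i-\alpha_i)\{Y_i-\mu_{A_i}(X_i)\}. \tag{6}
$$

Given $(P_0,\mathcal G)$, the summands of $\Xi$ are independent and centered. Thus $\mathbb E\,\Xi^2\le\mathbb E\|\bar w-\alpha\|^2/k$. Also, $\mathbb E\,s(r^0)^2\le\varepsilon_\mu^2$. The imbalance satisfies

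$$
|B(\bar w,r^0)|\le s(r^0)\min\big\{\|\bar w-\alpha\|+|b(\alpha,r^0)|,\ \ \tau+\ell(\bar w,r^0)^{1/2}\big\}.
$$

Apply Markov's inequality to $\Xi^2$, $s(r^0)^2$, $\|\bar w-\alpha\|^2$ and $b(\alpha,r^0)^2$. If $\Lambda<\infty$, apply it also to $\lambda(U)$ and $\bar\ell(\bar w)$, and conditionally to $\ell(\bar w,r^0)^{1/2}$ using Lemma 3. By a union bound, with probability at least $1-\delta$, both halves satisfy

$$
|\Xi|\lesssim\frac{\varepsilon_\pi+\sqrt{Me^{-t}/n}}{\sqrt n},
$$

$$
|B(\bar w,r^0)|\lesssim\varepsilon_\mu\min\Big\{\varepsilon_\pi+\sqrt{\frac{1+Me^{-t}}n},\ \ \varepsilon_\pi\sqrt{\frac\Lambda{M+1}}+\sqrt{\frac{t+\Lambda e^{-t}}n}\Big\}. \tag{7}
$$

For (a), we have $Me^{-t}\le1$. Use the second entry of (7) if $\Lambda\le M+1$, and the first otherwise.

For (b), the number $M_0$ of tasks used satisfies

$$
\frac{M_0e^{-t}}n\le\varepsilon_\pi^2,\qquad
\varepsilon_\pi\sqrt{\frac\Lambda{M_0+1}}\le\varepsilon_\pi\sqrt{\frac\Lambda{M+1}}+\frac1{\sqrt n}.
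$$

Insert these bounds in (7) and use $\min\{x,y+y'\}\le\min\{x,y\}+\min\{x,y'\}$. In both parts, finish with $\min\{1,\sqrt{\Lambda/(M+1)}\}\le\sqrt2/\sqrt{1+M/\Lambda}$. ∎

### A.6 Proof of Theorem 3

(a) Let $m_i=\psi_0+\phi_{P_0}(Z_i)$. On each half,

$$
\frac1k\sum_{i\in I}(\hat m_i-m_i)^2\lesssim\|\bar w-\alpha\|^2+s(r^0)^2 .
$$

The assumption forces $\varepsilon_\pi,\varepsilon_\mu\to0$, so the right-hand side tends to zero in probability by Lemma 2. The $m_i$ are bounded and conditionally i.i.d., hence $\hat V-V_0\to0$ in probability. Theorem 2 gives $\sqrt n\,\mathrm{Rem}\to0$ in probability. The two claims follow from the Berry–Esseen theorem given $P_0$ and from continuity of normal laws in total variation.

(b) Include the additional tasks and their seeds in $\mathcal G$, and fix a half. By exchangeability given $(U,\bar w)$,

$$
\mathbb E\big[\nu_U\{r:|B(\bar w,r)|>\hat B\}\,\big|\,U\big]\le\frac1{M'+1}.
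$$

Lemma 3 and Jensen's inequality give

$$
\mathbb P(|B(\bar w,r^0)|>\hat B)\le\frac{\mathbb E\lambda(U)}{\sqrt{M'+1}}\le\frac\delta4 .
$$

By (6), the remaining part of $\hat\psi-\psi_0$ is

$$
\frac1n\sum_i\Big\{\sum_ac_a(X_i)\mu_a(X_i)-\psi_0\Big\}+\frac1n\sum_i\bar w_i\{Y_i-\mu_{A_i}(X_i)\}.
$$

Apply Hoeffding's lemma to the second sum given $(P_0,\mathcal G)$, and then to the first given $P_0$. The ranges of their summands are at most $1/\kappa$ and $4\le2/\kappa$, respectively. The total therefore exceeds $x$ in absolute value with probability at most $2e^{-2\kappa^2nx^2/5}$. This is at most $\delta/2$ for $x=\kappa^{-1}\sqrt{3\log(4/\delta)/n}$, which proves coverage.

For the length, each additional error $r$ in a given half satisfies

$$
|B(\bar w,r)|\le\hat s\,\Big\{\tau+\Big(\sum_{r'}\ell(\bar w,r')\Big)^{1/2}\Big\},
$$

where the sum runs over the $M'$ additional errors. Its expectation is $M'\,\mathbb E\bar\ell(\bar w)$. Lemma 2 and Markov's inequality complete the proof. ∎

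### A.7 Proofs of Theorem 4 and Corollary 1

Since $\phi_{P_0}$ is bounded, $\mathbb E(P_n\phi_{P_0})^2\lesssim1/n$. Theorem 2(b) therefore gives $\mathfrak R\lesssim\rho$, and Theorem 1 gives the reverse inequality. The root-$n$ criterion follows by inspecting (1). ∎

For the corollary, let $\hat\psi_\theta$ run the correction with constant learners $1/2$, $t=0$ and $M=n$. The vector $\theta$ lists the weights of the $n$ task regressions. No outcomes need to be simulated, since $r^l=\mu^l-1/2$.

Apply Theorem 2(b) with $\Lambda=\varepsilon_\pi=\varepsilon_\mu=1$. For a suitable $C$ and random tasks, the error exceeds $C/\sqrt n$ with probability at most $\delta/2$. Some fixed $\theta$ does at least as well.

We use Theorem 2.3 of Goldberg and Jerrum (1995): a class with $p$ real parameters whose membership test takes $q$ arithmetic operations and comparisons has VC dimension $O(pq)$. When $t=0$, the update involves only $s(r)^2$, so no square roots occur. Treating the values $c_a(X_i)$ as inputs, the error event has $p=nS$ and $q=O(n^2S)$.

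Empirical risk minimization over a class of VC dimension $d$ on $N$ examples has expected excess risk $O(\sqrt{d/N})$. Taking $N$ to be a sufficiently large multiple of $n^3S^2/\delta^2$ makes this at most $\delta/2$. ∎

## Appendix B: Example C

Let $Z=(X_1,A_1,\dots,X_J,A_J,Y)$, with histories $H_j=(X_1,A_1,\dots,X_j)$ and propensities $\pi_{j,a}(H_j)\ge\kappa$. A regime assigns treatment $a$ at stage $j$ with known probability $c_{j,a}(H_j)$. Its value is $\psi=\mathbb EV_1$, where

$$
V_{J+1}=Y,\qquad \mu_{j,a}(H_j)=\mathbb E[V_{j+1}\mid H_j,A_j=a],\qquad V_j=\sum_ac_{j,a}(H_j)\mu_{j,a}(H_j).
$$

At stage $j$, let the "outcome mechanism" be the kernel generating everything after $A_j$, and let $U_j$ be the data up to and including $A_j$. Assume at every stage that the resulting mismatch is at most $\Lambda$ and that the learners satisfy (2). The learner $\hat\pi_j$ may use data only up to and including $A_j$.

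Start from $\bar w_0=1$. For $j=1,\dots,J$, compute replay weights with covariate $H_j$, a fresh batch of $M$ tasks, and coefficients $\kappa^{j-1}\bar w_{j-1,i}\,c_{j,a}(H_{j,i})$. Each replay simulates the rest of the trajectories in $I^c$. Divide the resulting weights by $\kappa^{j-1}$ to obtain $\bar w_j$. With $\hat V_j=\sum_ac_{j,a}\hat\mu_{j,a}$ and $\hat V_{J+1}=Y$, set

$$
\hat m=\hat V_1+\sum_{j=1}^J\bar w_j(\hat V_{j+1}-\hat\mu_{j,A_j}).
$$

**Theorem 5 (Dynamic regimes).** Theorem 2 holds for this estimator, with constants that also depend on $J$. For the always-treat regime with $X_1\in[0,1]$ and $\kappa\le1/3$, the minimax error has order (1).

*Proof.* The efficient influence function is $\phi=V_1-\psi+\sum_j\alpha_j(V_{j+1}-\mu_{j,A_j})$, where $\alpha_j=\prod_{i\le j}c_{i,A_i}/\pi_{i,A_i}$. With $r_j=\mu_j-\hat\mu_j$, rearranging gives

$$
\hat m-\psi_0-\phi=\sum_j(\bar w_j-\alpha_j)(V_{j+1}-\mu_{j,A_j})+\sum_j\Big\{\bar w_jr_{j,A_j}-\bar w_{j-1}\sum_ac_{j,a}r_{j,a}\Big\}.
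$$

The stage-$j$ coefficients are bounded by one. They are fixed given all histories $H_{j,i}$ and the earlier tasks and seeds. These are the only properties of the coefficients used in Lemmas 1–3. Hence the average of the $j$th term in the second sum obeys (7).

At stage $j$, the rescaled comparison weights in Lemma 2 are $\alpha_j^*=\bar w_{j-1}c_{j,A_j}/\pi_{j,A_j}$. Since

$$
\|\bar w_j-\alpha_j\|\le\|\bar w_j-\alpha_j^*\|+\kappa^{-1}\|\bar w_{j-1}-\alpha_{j-1}\|,
$$

induction gives $\mathbb E\|\bar w_j-\alpha_j\|^2\lesssim\varepsilon_\pi^2+Me^{-t}/n$. Given $P_0$, $U_j$, the tasks and the seeds, the $j$th terms of the first sum are centered and independent across observations. Their average therefore obeys the same bound as $\Xi$. This proves the upper bounds. Dividing a total budget among the $J$ stages changes only the constants.

For the lower bound, take the instances of Theorem 1 at stage one. Append constant covariates and independent fair treatments that do not affect $Y$, with learners $\hat\pi_{j,1}=1/2$ and $\hat\mu_{j,a}=\hat\mu_{1,A_1}$ for $j\ge2$. This leaves the target and the mismatch unchanged, preserves (2), and adds no information. ∎
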